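# When Does Adaptive Labeling Help Beyond Additive Metrics? Sharp Limits on Product Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

When two models are compared by an additive metric on a Cartesian support, adaptive reordering cannot lower the deterministic worst-case labeling cost. For unrestricted decision rules it can lower that cost exponentially. We show that the range between these extremes is governed by the *interaction degree* $d$ of the score behind the verdict. Comparisons by $F_1$, AUC or average precision have $d\le2$. For Cartesian supports with $n$ cases, bounded alphabets and unit costs, the largest ratio of fixed-order to adaptive minimax cost is $\Theta(n^{1-1/d}/d)$ for all $1\le d\le\ln n$. The reason is that a degree-$d$ polynomial threshold function with certificate complexity $C\ge d$ has at most $O(C/d)^d$ relevant variables.

Under a prior the gap can collapse to a constant. Suppose the labels are independent and every outcome has probability at least $\lambda$. Fix $d$, the number of decision tiers and a tolerance $\varepsilon>0$. For arbitrary label costs, every adaptive policy can then be replaced by a single batch that loses at most $\varepsilon$ in the probability of a correct verdict and costs a factor more that does not depend on $n$. As $\lambda\to0$ this factor is $\lambda^{-(d-1)-o(1)}$, and for small $\varepsilon$ the exponent is optimal. The tolerance is necessary already at degree four.

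## 1 Introduction

Two rankers are to be compared by average precision on a fixed pool, and each relevance judgment must be paid for. The evaluator can commit to a list of documents, or can choose each document after seeing the earlier judgments. Under this metric the worth of one judgment depends on the others, so the second option looks much stronger. How much stronger can it be?

Anonymous (2026) settles the worst-case question for additive metrics. With Cartesian support and a monotone decision rule, a fixed list is optimal among deterministic policies. The same paper observes that without additivity the address function gives a gap of order $n/\log n$, and shows by a three-case example that a prior also gives reordering some value. Two questions remain. One is what happens for metrics that are not additive but are far simpler than an address function. The other is how large the advantage from a prior can be for such metrics.

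We answer both in terms of one parameter. A score has interaction degree $d$ if it is a sum of terms that each involve at most $d$ labels. We place no restriction on the number of terms, their magnitudes, or how many terms a label enters.

Adaptivity pays when a few labels act as an *address* that points to the other labels that matter. A term of degree $d$ can spend at most $d-1$ of its labels on the address. This does not give a bound by itself, because different addresses may use different labels of an arbitrarily large cohort. Both of our proofs move the addresses into a random space of low dimension while preserving degree, and count them there.

**Relation to classical results.** With binary labels and two tiers, our verdicts are the polynomial threshold functions (PTFs), and the fixed-order minimax cost is the number of relevant variables. This number is exponential in decision-tree depth for general functions and linear for halfspaces. We know of no earlier polynomial bound at any fixed degree $d\ge2$. Under independent priors, constant adaptivity gaps are known for exact evaluation of additive scores (Ghuge et al., 2025). Our result under priors allows a small loss of accuracy and covers every fixed degree.

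The contributions are:

- **The minimax gap at every degree.** For unit costs, Cartesian support, bounded alphabets and $1\le d\le \ln n$, the largest gap is $\Theta(n^{1-1/d}/d)$. The upper bound also holds against randomized certifying policies and against the worst-case cost of a hindsight oracle (Theorem 1).
- **A constant gap under independent priors.** If outcome probabilities are bounded below, buying the labels that a policy requests most often nearly matches its accuracy at a constant multiple of its cost. The constant depends on that lower bound, the degree, the number of tiers and the tolerance (Theorem 2).
- **Matching boundaries.** For arbitrary independent priors on bounded alphabets, with unit costs and these other parameters fixed, adaptive cost $A$ becomes batch size $A^{d+o(1)}$ (Corollary 1). The exponents are optimal for small tolerance, and neither independence nor the tolerance can be removed (Proposition 1).

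## 2 Problem Setup and Interaction Degree

**Scores and verdicts.** Case $i\in[n]$ has an unknown outcome $x_i$ in a finite set $\Omega_i$. The support is $\Gamma=\prod_i\Omega_i$, and its elements are *worlds*. A function $p:\Gamma\to\mathbb R$ has *degree at most $d$* if
$$p(x)=\sum_{|S|\le d}p_S(x_S)$$
for some functions $p_S$. A *verdict of degree at most $d$* is $f=g\circ p$, where $p$ is such a score and $g$ is a nondecreasing map to the tiers $\{0,\dots,k-1\}$. The additive model of Anonymous (2026) is $d=1$.

**Examples.** Take binary labels and put $X=\sum_ix_i$. A classifier with $m\geq1$ predicted positives has $F_1=2\,\mathrm{TP}/(m+X)$, where $\mathrm{TP}$ is linear in $x$. AUC is a quadratic divided by $X(n-X)$, and average precision is a quadratic divided by $X$. After clearing denominators, the sign of "candidate minus control minus margin" has degree at most two for all three metrics. Undefined comparisons count as ties.

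**Minimax costs.** A policy reveals cases one at a time, without repeats. A set of revealed outcomes is a *certificate* if all worlds consistent with it have the same verdict. For unit costs, let $\mathrm{OPT}_{\rm ad}$ be the least worst-case cost of a deterministic policy that stops only at a certificate. Let $\mathrm{OPT}_{\rm fix}$ be the same quantity for fixed orders with adaptive stopping. Let $\mathrm{OPT}_{\rm or}$ be the maximum over worlds of the smallest certificate size, which is the worst-case cost of a hindsight oracle. Then
$$\mathrm{OPT}_{\rm or}\le\mathrm{OPT}_{\rm ad}\le\mathrm{OPT}_{\rm fix}.$$
Randomized certifying policies also have worst-case expected cost at least $\mathrm{OPT}_{\rm or}$.

A case is *relevant* if two worlds that differ only there have different verdicts. Write $\mathcal R$ for the set of relevant cases. On such a pair of worlds, no order can stop before reaching that case. Conversely, the outcomes on $\mathcal R$ determine $f$. Hence $\mathrm{OPT}_{\rm fix}=|\mathcal R|$.

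**Costs under a prior.** An independent prior $\mu=\prod_i\mu_i$ is *$\lambda$-bounded* if $\mu_i(a)\ge\lambda>0$ for every $i$ and $a\in\Omega_i$. In this setting a policy may randomize, stop at any time and announce a tier. Its *accuracy* is the probability that it announces $f(x)$. A *batch* reveals one predetermined set of cases.

**Cited tools.** Besides textbook inequalities, we use three facts.

- **(F1)** Under the uniform distribution on a product of alphabets of size at most $q$, a function $P$ of degree at most $d$ satisfies $\|P\|_4\le(\sqrt3\,q^{1/4})^d\|P\|_2$ (O'Donnell, 2014, Theorem 10.21). Hölder's inequality then gives $\|P\|_2^2\le(9q)^d\|P\|_1^2$.
- **(F2)** For every $d$ there is $K_d\ge1$ with the following property. If each bit of a uniform input is flipped independently with probability $\delta<1/2$, a degree-$d$ PTF changes value with probability at most $K_d\delta^{1/3}$. This is a weakening of Kane (2014, Corollary 3).
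- **(F3)** An $M$-dimensional linear space of real functions on $N$ points yields at most $(N+1)^M$ sets of the form $\{P>0\}$ (Sauer, 1972; Dudley, 1978).

## 3 Minimax Acquisition at Degree $d$

In this section costs are unit, $|\Omega_i|\le q$ with $q\ge2$, and $f=g\circ p$ is nonconstant of degree at most $d$. Put $C=\mathrm{OPT}_{\rm or}$. A *subcube* fixes some outcomes and leaves the others free. We write $\mathbb E_Q$ for the uniform average over a subcube $Q$.

**Lemma 1 (Relevant cases have addresses).** *There is a set $I\subseteq\mathcal R$ with $|I|\ge|\mathcal R|/(4C)$ and the following property. On $\prod_{l\notin I}\Omega_l$ there are functions $(P_j)_{j\in I}$ of degree at most $d-1$ and subcubes $(Q_i)_{i\in I}$, each fixing at most $2C$ cases, such that for every $i\in I$,*
$$b_i:=\mathbb E_{Q_i}P_i>0,\qquad \sum_{j\in I}\mathbb E_{Q_i}P_j^2\le(9q)^d\,b_i^2. \tag{1}$$

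*Proof.* For each $i\in\mathcal R$, choose worlds $x^{i,-},x^{i,+}$ that differ only at $i$ and satisfy $f(x^{i,-})<f(x^{i,+})$. Let $S_i$ be the union of a smallest certificate for each, with $i$ removed. Both certificates contain $i$, so $|S_i|\le2C-2$.

Join $i,j\in\mathcal R$ if $j\in S_i$ or $i\in S_j$. This graph has average degree at most $4C-4$. By Turán's theorem it has an independent set $I$ with $|I|\ge|\mathcal R|/(4C)$.

Restrict each $j\in I$ to its two outcomes $x_j^{j,\pm}$, coded as $z_j=\pm1$. Write $y$ for the outcomes outside $I$. For $i\in I$, the set $S_i$ is disjoint from $I$. Let $Q_i$ fix $y_{S_i}$ to its value in $x^{i,\pm}$. For $y\in Q_i$ and every $z$, the verdict is $f(x^{i,+})$ if $z_i=1$ and $f(x^{i,-})$ otherwise. Since $g$ is monotone and $\Gamma$ is finite, some $\tau_i$ satisfies
$$z_i\,(p(y,z)-\tau_i)>0\qquad\text{on }Q_i\times\{\pm1\}^I .$$

Define $P_j(y)=\mathbb E_z[z_j\,p(y,z)]$, with $z$ uniform. Only terms involving case $j$ contribute, so $P_j$ has degree at most $d-1$. Subtracting $\tau_i$ from $p$ does not change any $P_j$. With norms taken on $Q_i\times\{\pm1\}^I$, we therefore have $b_i=\|p-\tau_i\|_1>0$. Bessel's inequality and (F1) give
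$$\sum_j\mathbb E_{Q_i}P_j^2\le\|p-\tau_i\|_2^2\le(9q)^db_i^2.\qquad\square$$

The subcubes may together involve arbitrarily many cases. The next lemma represents all of them in $O(Cq)$ real variables.

**Lemma 2 (There are few addresses).** *Any family as in Lemma 1 satisfies*
$$|I|\le4(9q)^d\binom{6C(q-1)+d}{d-1}.$$

*Proof.* For each $l\notin I$, take an orthonormal basis of the mean-zero functions on $\Omega_l$ under the uniform measure. Collect its values at $a$ in a vector $e_l(a)\in\mathbb R^{|\Omega_l|-1}$. Then $\|e_l(a)\|^2=|\Omega_l|-1$ for every $a$. We can write $P_j(y)=\widetilde P_j((e_l(y_l))_l)$, where $\widetilde P_j$ is a polynomial of degree at most $d-1$ that is affine in each vector argument.

Put $t=6C(q-1)+1$. Let $G_l$ be independent $(|\Omega_l|-1)\times t$ matrices with independent standard Gaussian entries, and define
$$F_j(\xi)=\widetilde P_j\big((G_l\xi)_l\big),\qquad\xi\in\mathbb R^t.$$
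These polynomials lie in a space of dimension $\Delta=\binom{t+d-1}{d-1}$.

Fix $i\in I$. Stack the matrices $G_l$ of the cases fixed by $Q_i$ into a matrix $H_i$ with $s_i\le2C(q-1)$ rows. Stack the codes of their fixed outcomes into a vector $a_i$, so that $\|a_i\|^2=s_i$. Let
$$\xi_i=H_i^{\top}(H_iH_i^{\top})^{-1}a_i,$$
with $\xi_i=0$ if $s_i=0$. Then $H_i\xi_i=a_i$. The inverse Wishart identity $\mathbb E(H_iH_i^\top)^{-1}=\mathrm{Id}/(t-s_i-1)$ gives
$$\mathbb E\|\xi_i\|^2=\frac{s_i}{t-s_i-1}\le\frac12.$$
So the event $E_i=\{\|\xi_i\|\le1\}$ has probability at least $1/2$.

Substitute the fixed codes into $\widetilde P_j$, and let $c_T$ be the coefficient of each remaining monomial $T$. These monomials are orthonormal on $Q_i$. Hence $c_\emptyset=\mathbb E_{Q_i}P_j$ and $\sum_Tc_T^2=\mathbb E_{Q_i}P_j^2$. Given $H_i$, the entries of $G_l\xi_i$ over the free cases $l$ are independent $N(0,\|\xi_i\|^2)$ variables. It follows that on $E_i$,
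$$\mathbb E[F_j(\xi_i)\mid H_i]=\mathbb E_{Q_i}P_j,\qquad
\mathbb E[F_j(\xi_i)^2\mid H_i]=\sum_Tc_T^2\|\xi_i\|^{2\deg T}\le\mathbb E_{Q_i}P_j^2. \tag{2}$$

Consider the random matrix $M_{ij}=\mathbf 1_{E_i}F_j(\xi_i)/b_i$. Its rank is at most $\Delta$. By (1) and (2),
$$\mathbb E\operatorname{tr}M\ge|I|/2,\qquad\mathbb E\|M\|_F^2\le(9q)^d|I|.$$
Every square matrix satisfies $\operatorname{tr}M\le\sqrt{\operatorname{rank}M}\,\|M\|_F$. Taking expectations gives $|I|/2\le\sqrt{\Delta(9q)^d|I|}$, which is the claim. $\square$

**Theorem 1 (Minimax gap at every degree).** *Assume Cartesian support, alphabets of size at most $q$ with $q\geq2$, and unit costs.*

*(a) If a verdict has degree at most $d$ and $1\le d\le\mathrm{OPT}_{\rm or}$, then*
$$\mathrm{OPT}_{\rm fix}\le\Big(\frac{300\,q^2\,\mathrm{OPT}_{\rm or}}{d}\Big)^d .$$

*(b) If $1\le d\le D$ and $1\le n\le\sum_{j=1}^d\binom Dj$, some two-tier verdict of degree at most $d$ on $n$ binary cases has $\mathrm{OPT}_{\rm fix}=n$ and $\mathrm{OPT}_{\rm ad}\le D$.*

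*(c) For $1\le d\le\ln n$, the maximum over nonconstant verdicts of degree at most $d$ on $n$ cases satisfies*
$$\frac{n}{\lceil d\,n^{1/d}\rceil}\le\max\frac{\mathrm{OPT}_{\rm fix}}{\mathrm{OPT}_{\rm ad}}\le\max\frac{\mathrm{OPT}_{\rm fix}}{\mathrm{OPT}_{\rm or}}\le300\,q^2\,\frac{n^{1-1/d}}{d}.$$

*Proof.* (a) Since $d\le C$, we have $6C(q-1)+d\le6Cq$. Lemmas 1 and 2 give
$$|\mathcal R|\le16C(9q)^d\frac{(6Cq)^{d-1}}{(d-1)!}=\frac{8d}{3q}\cdot\frac{(54q^2C)^d}{d!}.$$
Now use $8d/(3q)\le2^d$, $d!\ge(d/e)^d$ and $108e<300$.

(b) We use a decision tree of small rank, as in Blum (1992). There are $\sum_{j=1}^d\binom Dj$ binary strings of length less than $D$ with fewer than $d$ ones. Choose a prefix-closed set $V$ of $n$ of them, and give each $u\in V$ its own case $x_u\in\{0,1\}$. Start at the empty string, and append $x_u$ to the current string $u$ until it leaves $V$. The verdict is the last bit appended. This takes at most $D$ reveals.

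Every $u\in V$ is relevant. Set its ancestors so that the walk reaches $u$, set all cases in the subtree of $u0$ to 0, and set all cases in the subtree of $u1$ to 1. The verdict is then $x_u$.

To construct a score, let $p_u=\pm1$ at each exit string, according to its last bit. For $u\in V$ put $p_u=p_{u0}+W_ux_up_{u1}$, with $W_u$ so large that $W_u|p_{u1}|>|p_{u0}|$ everywhere. By induction, $p_u$ never vanishes, its sign gives the result of the walk from $u$, and its degree is at most $d$ minus the number of ones in $u$.

(c) The first inequality is (b) with $D=\lceil dn^{1/d}\rceil$, since $\binom Dd\ge(D/d)^d\ge n$.

For the last inequality, note first that every verdict has degree at most $C$. Indeed, take one smallest certificate for each world $x'$, weight its indicator by $(|\Gamma|+1)^{f(x')}$, and sum. The result at $x$ lies in $[(|\Gamma|+1)^{f(x)},(|\Gamma|+1)^{f(x)+1})$. So (a) applies with $d'=\min(d,C)$ and gives
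$$\frac{|\mathcal R|}{C}\le\frac{300q^2|\mathcal R|^{1-1/d'}}{d'}\le\frac{300q^2\,n}{d'n^{1/d'}}.$$
Finally, $u\mapsto un^{1/u}$ decreases on $(0,\ln n]$. $\square$

**Interpretation.** For bounded alphabets the largest gap is constant at $d=1$, of order $\sqrt n$ at $d=2$, and of order $n/\log n$ at $d=\lfloor\ln n\rfloor$. Up to constants, the additive theorem and the address example of Anonymous (2026) are the two ends of this curve. For $F_1$, AUC and average precision, every certifying policy needs $\Omega(\sqrt{|\mathcal R|})$ labels on some world. Part (b) shows that this is tight for degree two as a class. It does not show tightness for each named metric.

## 4 Acquisition under Independent Priors and Its Boundary

A natural batch buys the cases that an adaptive policy requests often. The difficulty is that each omitted case may be decisive on its own rare event, and these events may together cover almost every world. We show that low degree limits this effect.

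The first step is a small random family of worlds that is likely to meet any given event that is not too rare. Let $\mu$ be a product distribution. Draw $y^1,\dots,y^r$ independently from $\mu$, and assign each coordinate $l$ an independent uniform block $b(l)\in[t]$. For $s\in[r]^t$, the *splice* $y(s)$ takes block $j$ from sample $s_j$:
$$y(s)_l=y_l^{\,s_{b(l)}}.$$

**Lemma 3 (Splices meet rare events).** *Let $\mu$ be $\lambda$-bounded, let $u,\sigma\in(0,1]$, and put*
$$t=\lceil2\lambda^{-\sigma}\ln(e/u)\rceil,\qquad r=\lceil(et/\sigma)^{1/\sigma}\rceil.$$
*Each event $E$ with $\mu(E)\ge u$ contains a splice with probability at least $1/e$.*

*Proof.* Let $\phi=\mathbf 1_E/\mu(E)$ and $\phi_B=\mathbb E[\phi\mid y_B]$. Appendix A proves that if $B$ contains each coordinate independently with probability $\theta$, then
$$\mathbb E_B\,\mathbb E_y\,\phi_B^{1+\sigma}\le\exp\!\big(2\theta\lambda^{-\sigma}\ln(1/u)\big). \tag{3}$$

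Let $Z$ be the average of $\phi(y(s))$ over all $s$, so $\mathbb EZ=1$. The samples can be permuted separately within each block without changing their law. Hence $\mathbb EZ^{1+\sigma}=\mathbb E[\phi(y^1)Z^\sigma]$.

Condition on $b$ and $y^1$. If $S=\{j:s_j=1\}$, the conditional mean of $\phi(y(s))$ is $\phi_{b^{-1}(S)}(y^1)$. At most a fraction $r^{-|S|}$ of the strings $s$ give a particular $S$. Since $v\mapsto v^\sigma$ is concave and subadditive,
$$\mathbb E[Z^\sigma\mid b,y^1]\le\sum_{S\subseteq[t]}r^{-\sigma|S|}\,\phi_{b^{-1}(S)}(y^1)^\sigma .$$
Multiply by $\phi(y^1)$ and use $\mathbb E[\phi\,\phi_B^\sigma]=\mathbb E\phi_B^{1+\sigma}$. Applying (3) with $\theta=|S|/t$ gives
$$\mathbb EZ^{1+\sigma}\le\sum_S(e\,r^{-\sigma})^{|S|}\le\exp(et\,r^{-\sigma})\le e^\sigma.$$
By Hölder's inequality, $\Pr[Z>0]\ge(\mathbb EZ^{1+\sigma})^{-1/\sigma}\ge1/e$. $\square$

Now split a world as $x=(y,z)$, where $z$ holds the outcomes on a set $L$ of cases. For $F:\Gamma\to\{0,1\}$ and $i\in L$, define
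$$\psi_i(y,z_i)=\mathbb E[F\mid y,z_i]-\mathbb E[F\mid y],\qquad v_i(y)=\mathbb E_{z_i}\psi_i(y,z_i)^2. \tag{4}$$
Thus $v_i(y)$ is the variance of $F$ that case $i$ alone explains once $y$ is known.

**Lemma 4 (Rare events explain little variance).** *For every $d$ and $\beta\in(0,1/2]$ there is $K'=K'(d,\beta)$ with the following property. Let $\mu$ be $\lambda$-bounded, and let $F=\mathbf 1[p>0]$ with $p$ of degree at most $d$. If $\alpha\in(0,1]$ and the functions $w_i(y)\in[0,1]$ satisfy $\mathbb Ew_i\le\alpha$, then*
$$\sum_{i\in L}\mathbb E[w_iv_i]\le\eta(\alpha):=K'\lambda^{-(d-1)(1+\beta)}\alpha^{1-\beta}.$$

*Proof.* For $u\in(0,1]$, let $v_i^*(u)$ be the largest $a$ with $\Pr[v_i\ge a]\ge u$. The mean of $w_iv_i$ is greatest when $w_i$ is concentrated on the largest values of $v_i$. Hence $\mathbb E[w_iv_i]\le\int_0^\alpha v_i^*(u)\,du$, and it suffices to prove
$$\sum_iv_i^*(u)=O_{d,\beta}\big(\lambda^{-(d-1)(1+\beta)}u^{-\beta}\big). \tag{5}$$

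Draw splices on the coordinates of $y$. For $d\ge2$, use Lemma 3 with $\sigma=\beta/3$. For $d=1$, take $t=1$ and $r=\lceil1/u\rceil$. The splices are then independent samples, and meet any event of measure at least $u$ with probability at least $1-1/e$. In both cases,
$$v_i^*(u)\le e\,\mathbb E\max_sv_i(y(s)). \tag{6}$$

Fix the splices, and consider the pattern $W(z)=(F(y(s),z))_{s\in[r]^t}$. For a reference value $z^0$, the difference $p(y,z)-p(y,z^0)$ has degree at most $d-1$ in $y$, because terms that do not involve $z$ cancel. Each coordinate of $y(s)$ depends on one coordinate of $s$. As a function of $s$, the difference is therefore a linear combination of products of $d-1$ indicators $\mathbf 1[s_j=a]$. So the functions $s\mapsto p(y(s),z)$ span at most $M=(tr)^{d-1}+1$ dimensions. By (F3), the entropy of $W$ is at most $M\ln(r^t+1)$.

This pattern carries information about every $z_i$. Independence of the $z_i$, data processing and Pinsker's inequality give, in that order,
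$$H(W)\ge\sum_iI(z_i;W)\ge\sum_i\max_sI\big(z_i;F(y(s),z)\big)\ge2\sum_i\max_sv_i(y(s)).$$
Together with (6), this yields $\sum_iv_i^*(u)\le\frac e2M\ln(r^t+1)$.

For $d=1$ the right side is $O(\ln(e/u))$, which proves (5). For $d\ge2$, put $\ell=\ln(e/u)$. Then $t=O(\lambda^{-\sigma}\ell)$, $r=O_\sigma(\lambda^{-1}\ell^{1/\sigma})$ and $\ln(2r)=O_\sigma(t)$. The right side is therefore
$$O_{d,\sigma}(t^{d+1}r^{d-1})=O_{d,\sigma}\big(\lambda^{-(d-1)-\sigma(d+1)}\,\ell^{\,d+1+(d-1)/\sigma}\big).$$
We have $\sigma(d+1)\le\beta(d-1)$, and every fixed power of $\ell$ is $O(u^{-\beta})$. This proves (5). $\square$

Let $\rho_i$ be the probability that a policy $\pi$ reveals case $i$ under the prior. The *frequency batch* $\pi_\alpha$ reveals
$$J=\{i:\rho_i>\alpha\}.$$
It then draws substitutes for all other labels from the prior, runs $\pi$ on the completed world, and announces the result.

**Theorem 2 (One batch replaces any adaptive policy).** *For all $d,k\geq1$ and $\gamma\in(0,1]$ there is $K=K(d,k,\gamma)$ with the following property. Let the prior be independent and $\lambda$-bounded, let $\varepsilon\in(0,1)$, and put*
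$$1/\alpha=K\,\lambda^{-(d-1)(1+\gamma)}\,\varepsilon^{-2-\gamma}.$$
*Then for every adaptive policy $\pi$:*

*(a) for any nonnegative label costs, $\pi_\alpha$ costs at most $1/\alpha$ times the expected cost of $\pi$;*

*(b) for every verdict of degree at most $d$ with at most $k$ tiers, the accuracies of $\pi_\alpha$ and $\pi$ differ by at most $\varepsilon$.*

*Proof.* (a) For costs $c_i$, we have $\sum_{i\in J}c_i\le\sum_ic_i\rho_i/\alpha$.

(b) Let $T$ be the tier announced by $\pi$. Telescoping gives
$$\mathbf 1[T=f]=\mathbf 1[T=0]+\sum_{c=1}^{k-1}\mathbf 1[f\ge c]\,\big(\mathbf 1[T=c]-\mathbf 1[T=c-1]\big).$$
The first term has the same mean under $\pi$ and $\pi_\alpha$. Fix $c$, and put $F=\mathbf 1[f\ge c]$ and $h=\mathbf 1[T=c]-\mathbf 1[T=c-1]$. After shifting the score, $F=\mathbf 1[p>0]$ with $p$ nowhere zero.

*Interpolation.* Let $L$ contain each case outside $J$ independently with probability $\delta$. Obtain $x^\delta$ from $x$ by resampling $L$. With $\pi$ run on $x$, define
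$$\Phi(\delta)=\mathbb E[F(x^\delta)\,h].$$
The term $Fh$ has mean $\Phi(0)$ under $\pi$ and $\Phi(1)$ under $\pi_\alpha$. It suffices to show that $|\Phi(0)-\Phi(1)|\le\varepsilon/k$.

Let $F^{=S}$ and $h^{=S}$ be the components of $F$ and $\mathbb E[h\mid x]$ in the orthogonal (Efron–Stein) decomposition. Then
$$\Phi(\delta)=\sum_S(1-\delta)^{|S\setminus J|}\langle F^{=S},h^{=S}\rangle.$$
Applying $-\delta\,\frac{d}{d\delta}$ turns each coefficient into $\Pr[|S\cap L|=1]$. The function $\psi_i$ in (4) equals $\sum_{S\cap L=\{i\}}F^{=S}$. Hence
$$-\delta\,\Phi'(\delta)=\mathbb E_L\,\mathbb E\Big[h\sum_{i\in L}\psi_i\Big]. \tag{7}$$

*The derivative.* Fix $L$ and the outcomes $y$ outside it. Let $w_i(y)$ be the conditional probability that $\pi$ reveals $i$. Given the policy's transcript and random bits, each unrevealed $z_i$ keeps its prior, so its $\psi_i$ has mean zero. Only revealed cases therefore contribute to (7). Their terms, in order of revelation, are martingale differences, and their sum has second moment $\sum_{i\in L}w_i(y)v_i(y)$. Since $L\cap J=\emptyset$, we have $\mathbb Ew_i=\rho_i\le\alpha$. As $|h|\le1$, Cauchy–Schwarz and Lemma 4 give
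$$|\Phi'(\delta)|\le\sqrt{\eta(\alpha)}\,/\,\delta. \tag{8}$$

*Small $\delta$.* We have $|\Phi(0)-\Phi(\delta)|\le\Pr[F(x)\ne F(x^\delta)]$. To bound this, fix $x_J$, draw two independent outcomes for each other case, and choose between them by a uniform bit. As a function of these bits, $F$ is a PTF of degree at most $d$. Flipping each bit with probability $\delta$ produces the law of $(x,x^\delta)$. So (F2) bounds the probability by $K_d\delta^{1/3}$.

*Conclusion.* Put $\delta_0=(\varepsilon/(2kK_d))^3$ and integrate (8) over $[\delta_0,1]$. This gives
$$|\Phi(0)-\Phi(1)|\le\frac{\varepsilon}{2k}+\sqrt{\eta(\alpha)}\,\ln\frac1{\delta_0}.$$
Take $\beta=\gamma/4$ in Lemma 4. Then $(1+\gamma)(1-\beta)\ge1+\beta$ and $(2+\gamma)(1-\beta)\ge2+\beta$. For $K\ge1$ it follows that $\eta(\alpha)\le K'K^{-3/4}\varepsilon^{2+\beta}$. Since $\ln(1/\delta_0)=O_{d,k}(\ln(e/\varepsilon))$, the last term is at most $\varepsilon/(2k)$ once $K$ is large enough in terms of $d$, $k$ and $\gamma$. $\square$

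**Interpretation.** The policy need not be optimal or accurate, so the theorem applies at every labeling budget. Given $\pi$ and the prior, one batch serves all costs, scores and margins of the stated degree and number of tiers. The frequencies $\rho_i$ can be estimated by simulation before any label is bought. At $d=1$ the factor does not involve $\lambda$, so every independent prior is covered.

**Corollary 1 (Arbitrary independent priors).** *Assume unit costs, alphabets of size at most $q$, any independent prior, and a verdict of degree at most $d$ with $k$ tiers. Let $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$. A policy of expected cost at most $A$, where $A\ge1$, can be replaced by a batch of size*
$$O_{d,k,\gamma}\big(A\,(qA/\varepsilon)^{(d-1)(1+\gamma)}\,\varepsilon^{-2-\gamma}\big)$$
*that loses at most $\varepsilon$ in accuracy. For fixed $d,k,q,\varepsilon$, size $A^{d+o(1)}$ therefore suffices.*

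Appendix B proves this by removing rare outcomes.

### 4.1 Where adaptivity survives: rare outcomes, exact certificates and dependence

**Proposition 1 (The exponents and assumptions are needed).**

*(a) Fix $d$. For large odd $m$ there are a two-tier verdict of degree at most $d$ on binary cases and a $(1/m)$-bounded independent prior with the following properties. An adaptive policy certifies the verdict with at most $dm$ expected reveals. Every fixed order with adaptive stopping and error at most $e^{-d}$ needs $\Omega_d(m^d)$ expected reveals.*

*(b) For infinitely many $n$, some verdict of degree at most four on $n$ uniform bits can be certified adaptively with $O(\log n)$ expected reveals, while certifying it in any fixed order needs $\Omega(\sqrt n)$.*

*(c) For infinitely many $n$, there are an additive verdict and a dependent prior under which $O(\log n)$ adaptive reveals give accuracy one, while every batch of size $o(n)$ has accuracy at most $1/2+o(1)$.*

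Part (a) matches both the exponent $d-1$ of $1/\lambda$ in Theorem 2 and the exponent $d$ of $A$ in Corollary 1. Part (b) shows that predicting a verdict and certifying it behave differently under a prior. The constructions are in Appendix C.

## 5 Related Work

**Closest formal results.** The comparison model, the hindsight oracle and the exact minimax result at degree one are due to Anonymous (2026). That result allows arbitrary costs and alphabets and has no constant-factor loss, so it remains sharper than Theorem 1 at $d=1$. Table 1 compares the settings.

| Setting | Objective | Largest fixed-to-adaptive ratio |
|---|---|---|
| Additive score, Cartesian support (Anonymous) | worst-case certification | exactly 1 |
| Arbitrary verdict, bounded alphabets, unit costs (Anonymous) | worst-case certification | $\Theta(n/\log n)$ |
| Additive score, independent bits (Ghuge et al.) | expected certification cost | $O(1)$ |
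| Degree $d\le\ln n$, Cartesian support, bounded alphabets, unit costs (Theorem 1) | worst-case certification | $\Theta(n^{1-1/d}/d)$ |
| Fixed degree $d$ and tiers, $\lambda$-bounded independent prior (Theorem 2) | accuracy within a small fixed $\varepsilon$ | $\lambda^{-(d-1)\pm o(1)}$ |

*Table 1: Fixed versus adaptive acquisition in the closest settings.*

**Relevant variables and threshold functions.** Nisan & Szegedy (1994) and Chiarelli et al. (2020) bound the number of relevant variables exponentially in the degree of an exact polynomial representation. Diakonikolas & Servedio (2009) note a linear bound for halfspaces. They also approximate halfspaces using a number of variables quadratic in total influence, and conjecture a polynomial bound for PTFs. Those statements approximate the verdict itself. Theorem 2 instead matches a given policy, however inaccurate, at a cost linear in that policy's cost. The sharper sensitivity bound of OpenAI (2026) could replace (F2), but would affect only the constant $K$.

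**Stochastic evaluation and model comparison.** Hellerstein et al. (2022) establish large adaptivity gaps for exact evaluation of several classes of formulas under independent priors. Kuboyama (2026) studies label certificates for selective classifiers. Active testing (Kossen et al., 2021) selects labels to estimate a metric, often with a surrogate learned during acquisition. Learning across cases corresponds to a dependent prior, which Theorem 2 does not cover.

**Sources of the techniques.** The trace–rank step is standard (Alon, 2009), and the Gaussian embedding in Lemma 2 was suggested by work on neighborly polytopes (Linial & Novik, 2006). Random blocks were used for threshold functions by Peres (2004). Inequality (3) is a form of hypercontractivity for the erasure channel, whose binary case is studied by Nair & Wang (2016). The entropy step in Lemma 4 follows lower bounds for random access codes (Nayak, 1999). The martingale estimate behind (8) is that of O'Donnell & Servedio (2007) and Schramm & Steif (2010).

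## 6 Discussion and Conclusion

On Cartesian supports with bounded alphabets and unit costs, interaction degree determines the largest minimax advantage of reordering up to a constant factor. The same exponent $d$ governs approximate prediction under arbitrary independent priors. Once outcome probabilities are bounded below, a single batch is within a constant factor of any adaptive policy, for fixed degree, tiers and tolerance. For metrics such as average precision, a saving that grows with the cohort must therefore come from dependence between labels, from rare outcomes, or from a vanishing tolerance.

The constants are not optimized, and $K$ is too large to prescribe a practical budget. We do not determine the best dependence on $\varepsilon$ in Theorem 2 or on $q$ in Theorem 1. We also leave open the gap for exact certification under the uniform prior at degrees two and three.

## A Proof of Inequality (3)

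We have $0\le\phi\le1/u$ and $\mathbb E\phi=1$. Put $a=1+\sigma$ and $\kappa=\theta\sigma\lambda^{-\sigma}$. Since $a\sigma\le2$, it suffices to prove
$$\mathbb E_B\mathbb E_y\,\phi_B^a\le u^{-a\kappa}.$$
If $a\kappa\ge\sigma$, this follows from $\phi_B\le1/u$ and $\mathbb E\phi_B=1$. Otherwise define $\nu\in[1,a]$ by $1-1/\nu=\kappa$.

*One coordinate.* Let $G\ge0$ have mean one, so that $G\le1/\lambda$, and put $\mathcal E=\mathbb E[G\ln G]$. The functions $v^a-1-a(v-1)$ and $v\ln v-v+1$ vanish at $v=1$, as do their first derivatives. On $(0,1/\lambda]$ their second derivatives have ratio $a\sigma v^\sigma\le a\sigma\lambda^{-\sigma}$. Hence $\mathbb EG^a-1\le a\sigma\lambda^{-\sigma}\mathcal E$. Jensen's inequality under the measure with density $G$ gives $\mathbb EG^\nu\ge e^{(\nu-1)\mathcal E}$. Therefore
$$(1-\theta)+\theta\,\mathbb EG^a\le1+a\kappa\mathcal E\le e^{a\kappa\mathcal E}\le\|G\|_\nu^a.$$
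So the positive operator that reveals the coordinate with probability $\theta$, and otherwise averages it out, is a contraction from $L^\nu$ to $L^a$. The latter norm includes the choice of whether to reveal.

*All coordinates.* Since $\nu\le a$, a tensor product of such contractions is a contraction. To see this, apply the bound in one coordinate, exchange the two norms by Minkowski's integral inequality, and induct. Thus $\mathbb E_B\mathbb E_y\phi_B^a\le\|\phi\|_\nu^a\le u^{-a\kappa}$. $\square$

## B Proof of Corollary 1

Put $\varepsilon'=\varepsilon/3$ and $\lambda=\varepsilon'/(qA)$. Call an outcome *rare* if its probability is below $\lambda$. Each case has a rare outcome with probability at most $q\lambda<1$. Let $\mu'$ be the product prior conditioned on having no rare outcome. It is $\lambda$-bounded on its support.

Generate $x\sim\mu$ as follows. Draw $x'\sim\mu'$. Independently draw $\omega$, which specifies the cases with rare outcomes and their values. Overwrite $x'$ according to $\omega$.

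Let $\pi'$ follow $\pi$, except that it announces a default tier rather than exceed $A/\varepsilon'$ reveals. By Markov's inequality, the two policies differ on $x$ with probability at most $\varepsilon'$. The run of $\pi'$ on $x$ meets a rare outcome with probability at most $q\lambda A=\varepsilon'$. Otherwise its runs on $x$ and $x'$ coincide. Hence $\pi'(x')=\pi(x)$ except with probability $2\varepsilon'$, and $\pi'$ has expected cost at most $2A$ under $\mu'$.

For each fixed $\omega$, the map $x'\mapsto f(x)$ is a verdict of degree at most $d$. Apply Theorem 2 to $\pi'$ and $\mu'$ with tolerance $\varepsilon'$. The batch $J$ has the stated size and does not depend on $\omega$. Averaging over $\omega$ shows that its prediction from $x'_J$ loses at most $3\varepsilon'$ in accuracy relative to $\pi$. Finally, the observed $x_J$ can be converted to $x'_J$, with the correct joint law, by replacing each rare outcome with a fresh draw from $\mu'_i$. $\square$

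## C Proof of Proposition 1

(a) Take $d-1$ groups of $m$ address bits $a_{l,j}$, each equal to 1 with probability $1/m$. For each $\mathbf j\in[m]^{d-1}$ take a block of $m$ uniform signs $z_{\mathbf j,s}$. Let $f=\mathbf 1[p>0]$, where
$$p=\sum_{\mathbf j}\Big(\prod_{l=1}^{d-1}a_{l,j_l}\Big)\sum_{s=1}^mz_{\mathbf j,s}.$$
The adaptive policy reveals all address bits and then every block with a nonzero coefficient. The expected number of such blocks is one, so the expected cost is $dm$.

Suppose a fixed order has expected cost $o(m^d)$ along a sequence of values of $m$. By Markov's inequality, it stops within a prefix of length $o(m^d)$ with probability $1-o(1)$. With probability at least $e^{-(d-1)}$, every group contains exactly one 1. On this event the verdict is the majority of a uniformly random block, of which the prefix contains $o(m)$ signs in expectation. That majority can be predicted with probability only $1/2+o(1)$. The error is thus at least $(1/2-o(1))e^{-(d-1)}$, which exceeds $e^{-d}$ for large $m$.

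(b) Let $N=2^b$, and let $b$ bits encode an address $a\in\{0,\dots,N-1\}$ in binary. For each $j$ in this range, let $U_j$ be a sum of $2N$ fresh bits minus $N$, and let $Z_j$ be a sum of $3b$ fresh bits. Then $n=\Theta(N^2)$. Let $f=\mathbf 1[p>0]$, where
$$p=\Big(\sum_jU_j^2-1\Big)^2+\sum_jU_j^2\big((a-j)^2+Z_j\big).$$
This score is nonnegative and has degree at most four. It vanishes exactly when $U_a=\pm1$, all other $U_j$ are zero, and $Z_a=0$.

The adaptive policy reveals the address and the bits of $Z_a$. This certifies $p>0$ unless $Z_a=0$, which has probability $N^{-3}$. In that event it reveals everything. Its expected cost is at most $4b+n/N^3=O(\log n)$.

The first $N/2$ positions of a fixed order leave at least half of the sums $Z_j$ untouched. With probability at least $1/2$, the sum $Z_a$ is among them. Every $U_j$ can still be completed to either 0 or 1, so both verdicts remain feasible. The expected cost is at least $N/4$.

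(c) Let $b$ uniform bits encode an address $a$. Take $2^b$ further cases $z_j$, where $z_a$ is a uniform sign and all other $z_j$ are zero. The verdict is the sign of $\sum_jz_j$. An adaptive policy finds it with $b+1$ reveals. A batch of size $o(n)$ misses $z_a$ with probability $1-o(1)$, and what it then observes is independent of the verdict. $\square$
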